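# Sharp Error Bounds for Dataset Policy Gradients with SGD and Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

How closely do metagradient rewards track the true policy gradient of a synthetic data generator? For $T$ steps of SGD with learning rate $\eta$ and batch size $B$, Thrush et al. (2026) bound the error of the Dataset Policy Gradient (DPG) by $O(\eta^{1/4}B^{-1/2}+\sqrt{\eta T})$, and they conjecture that Adam also admits a bound. Let $n=TB$. Under their assumptions, without convexity, we prove the rate $O(\sqrt{\eta\log(2n)/B})$ for bounded $\eta T$ and show that it is optimal up to the logarithm. With one more derivative, the optimal rate is $\eta^2T/B$. We then prove a bound for Adam, with matching lower bounds whenever $T\ge\sqrt B$. These bounds locate a threshold at $\varepsilon\asymp1/n$ for Adam's stabilizer $\varepsilon$. Well above it, the error for large batches is negligible on the natural scale of the gradient. Below it, the expected DPG update can point in the wrong direction.

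## 1 Introduction

Generators of synthetic training data can now be optimized for the effect that their outputs have on a trained model (Thrush et al., 2026; Wu et al., 2026; Ye et al., 2026). DPG makes this affordable. It rewards each example with the derivative of a downstream metric with respect to that example's training weight, so one training run yields a whole dataset of rewards. How much accuracy does this shortcut lose?

Theorem 3.1 of Thrush et al. bounds the error by $O(\eta^{1/4}B^{-1/2}+\sqrt{\eta T})$. This leaves two gaps. First, the bound does not tend to zero when the amount of training $\eta T$ is held fixed, however large the batches are. Second, it covers only SGD, while their successful experiments use Adam.

We address both gaps. For SGD with $\eta T=1$, we obtain the following worst-case rates.

| Assumptions | Upper bound | Lower bound |
|---|---|---|
| Those of Thrush et al. | $(\eta/B)^{1/2}\sqrt{\log 2n}$ | $(\eta/B)^{1/2}$ |
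| The same, allowing degenerate gradient noise | $(\eta/B)^{1/3}$ | $(\eta/B)^{1/3}$ |
| Lipschitz loss Hessian and metric gradient | $\eta/B$ | $\eta/B$ |

For Adam, the difficulty is that the denominator of the update can be as small as $\varepsilon$. A direct sensitivity analysis therefore loses a factor $e^{C\eta T/\varepsilon}$. We use sampling noise to show that the denominator usually behaves as if it were at least of order $\nu=\varepsilon+B^{-1/2}$, even for discrete data. This gives an error of order
$$\frac{\eta T}{\nu}\Big(\frac1{B\nu}+\frac1{n\varepsilon}\Big).$$
We show that both terms are necessary and that the second can reverse the sign of the update.

## 2 Related Work

**Metagradient rewards.** DPG builds on the metagradient computation of Engstrom et al. (2025). Wu et al. (2026, Section 3.1) derive its rewards by linearizing exact leave-one-out rewards, and they refer to Thrush et al. for an accuracy guarantee. Our Lemma 1 is their identity with the remainder retained. Straight-through estimators have a similar interpretation (Shekhovtsov et al., 2020). The step from close function values to close gradients in our SGD proof comes from Thrush et al.

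**Errors in training data attribution.** Hara et al. (2019) and Wang et al. (2024) bound the error of unrolled SGD influence scores. Our Theorem 3.1(c) is a calculation of that kind, using nonexpansiveness (Hardt et al., 2016) and generalized self-concordance (Bach, 2010). For AdamW, Deng et al. (2026) derive an error proxy along the observed trajectory. It contains the same inverse powers of the denominator as our Lemma 4. We control those random quantities in expectation and prove lower bounds.

**Approximating optimizer dynamics.** Thrush et al. use the diffusion approximation of Fontaine et al. (2021). We instead couple the noise of all $n$ examples at once, using a theorem of Zaitsev (2002). Keslin and Wu (2026) apply such couplings to inference for SGD. The scale $\varepsilon\asymp B^{-1/2}$ appears in the Adam scaling rules of Malladi et al. (2022), and the condition $\eta\lesssim\varepsilon$ appears in Zaheer et al. (2018).

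## 3 Methods

### 3.1 Algorithm

The generator $\pi_\theta$ has score $s_\theta=\nabla_\theta\log\pi_\theta$. It produces a dataset $D$ of $n=TB$ independent examples $x_{t,i}$. Given weights $w_{t,i}$, the learning algorithm $\mathcal A(w,D)$ starts at a fixed $\phi_0\in\mathbb R^d$, computes
$$g_t=\frac1B\sum_{i=1}^Bw_{t,i}\nabla\ell(\phi_{t-1},x_{t,i}),$$
and returns $\phi_T$. SGD uses $\phi_t=\phi_{t-1}-\eta g_t$. Adam (Kingma and Ba, 2015), with bias correction and optional weight decay $0\le\eta\lambda\le1$, uses the coordinatewise update
$$\phi_t=(1-\eta\lambda)\phi_{t-1}-\eta\,\frac{\sum_{k\le t}a_{t,k}g_k}{N_t},\qquad N_t=\sqrt{v_t+\varepsilon_{\rm root}}+\varepsilon_0,\qquad v_t=\sum_{k\le t}b_{t,k}g_k^2,$$
$$a_{t,k}=\frac{(1-\beta_1)\beta_1^{t-k}}{1-\beta_1^t},\qquad b_{t,k}=\frac{(1-\beta_2)\beta_2^{t-k}}{1-\beta_2^t}.$$
For Adam we assume $B\ge2$, $0\le\beta_1\le\beta_2$ and $0<\beta_2<1$. Either stabilizer may be zero, provided that
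$$\varepsilon:=\sqrt{\varepsilon_{\rm root}}+\varepsilon_0\in(0,1].$$

The true objective and its importance-weighted surrogate are
$$F(\theta)=\mathbb E_{D\sim\pi_\theta}\Phi(\mathcal A(\mathbf 1,D)),\qquad \tilde F(\theta,\theta_0)=\mathbb E_{D\sim\pi_{\theta_0}}\Phi(\mathcal A(\pi_\theta/\pi_{\theta_0},D)).$$
Thrush et al. write $F'$ for $\tilde F$. As in their theorem, we study the vanilla policy gradient update. It is $\sum_{t,i}\tau_{t,i}s_{\theta_0}(x_{t,i})$, where $\tau=\nabla_w\Phi(\mathcal A(w,D))|_{w=\mathbf 1}$. Its mean is $\nabla\tilde F(\theta_0,\theta_0)$, with the gradient taken in the first argument. We want to bound
$$\mathrm{Err}=\sup_{\theta_0}\|\nabla F(\theta_0)-\nabla\tilde F(\theta_0,\theta_0)\|.$$

### 3.2 Theory

Appendix A.1 states four assumptions:

- **H1:** bounded scores and basic smoothness. We assume this throughout.
- **H2:** smoothness of $F$ and $\tilde F$.
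- **H3:** nondegenerate gradient noise.
- **H4:** one more derivative for $\ell$ and $\Phi$.

The setting of Thrush et al. includes H1–H3 and convexity. Put
$$h=\eta/B,\qquad \kappa=nh^2=\eta^2T/B,\qquad \nu=\varepsilon+B^{-1/2}.$$
Let $\Gamma=1$ if $\ell$ is convex and $\eta L\le1$, where $L$ is the smoothness constant of $\ell$. Otherwise let $\Gamma=e^{\eta LT}$.

Fix $A\ge1$. Constants $c,C>0$ depend only on $A,\beta_1,\beta_2$ and the constants in the assumptions being used. They never depend on $\eta,T,B$ or $\varepsilon$.

**Theorem 3.1 (SGD).**

(a) *Under H2 and H3, if $\eta T\le A$, then*
$$\mathrm{Err}\le C\sqrt{\eta\log(2n)/B}.$$

(b) *Under H2, $\mathrm{Err}\le C\Gamma(\kappa^{1/3}+\kappa^{1/2})$.*

(c) *Under H4, $\mathrm{Err}\le C\Gamma^2(1+\eta T)\kappa$. Suppose also that $\eta L\le1$ and that $\ell$ is convex and $C^3$, with $\|\nabla^3\ell[\delta,\delta,\cdot]\|\le A\,\delta^\top\nabla^2\ell\,\delta$ for all $\delta$. Then $\mathrm{Err}\le C\kappa$ for every $T$.*

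The bound in (a) equals $C\sqrt{\eta T}\sqrt{\log(2n)/n}$. It thus improves the earlier rate by a factor of at least $\sqrt{n/\log 2n}$. The earlier constant also depends on the training horizon, through Lemma 2 of Thrush et al.

Parts of their proof use $T$ for continuous time rather than the number of steps. On that reading, their rate at a fixed horizon is $\eta^{1/4}B^{-1/2}+\eta^{1/2}$, and (a) is still of smaller order as $\eta\to0$.

The next theorem gives the conjectured bound for Adam. It uses H4 in place of H2 and does not need convexity.

**Theorem 3.2 (Adam).** *Assume H4.*

(a) *For all $\eta,T,B,\varepsilon$, we have $\mathrm{Err}\le Ce^{C\eta T/\varepsilon}\,\eta T/(B\varepsilon^2)$.*

(b) *Assume also H3. If $\varepsilon\ge B^{-A}$, $\eta\le A\varepsilon$ and $\eta T\le A\nu$, then*
$$\mathrm{Err}\le C\,\frac{\eta T}{\nu}\Big(\frac1{B\nu}+\frac1{n\varepsilon}\Big).\tag{1}$$

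The factor $\eta T/\nu$ is the size of $\nabla F$ for a linear loss with centered gradients; see (7). On this scale, the error tends to zero when $B\to\infty$ and $n\varepsilon\to\infty$.

The GPT-2 runs of Thrush et al. use $\eta=5\cdot10^{-6}$, $T=96$, $B=1024$ and $\varepsilon\approx3.2\cdot10^{-5}$. These values meet the three numerical conditions in (b) with $A=2$, whereas $\eta T/\varepsilon\approx15$. Our constants depend on the model, so this is not a numerical guarantee for those runs.

All proofs are in Appendix A.

## 4 Results

We now show which parts of these bounds are unavoidable. In every example, the constants in the assumptions are independent of $\eta,T,B$ and $\varepsilon$.

### 4.1 Attaining the SGD Rates

**Theorem 4.1.** *Let $n^{-1/4}\le\eta T\le1$. There are SGD instances with linear losses and bounded metrics for which, respectively:*

(a) *H2 and H3 hold, and $\mathrm{Err}\ge\sqrt{\eta/B}$;*

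(b) *H2 holds, and $\mathrm{Err}\ge\kappa^{1/3}/8$;*

(c) *H3 and H4 hold, and $\mathrm{Err}\ge\kappa/16$.*

Thus Theorem 3.1 is sharp in this range, apart from the logarithm in (a). The dimension in example (b) grows with $n$, which is allowed because the corresponding upper bound is dimension-free.

### 4.2 Attaining the Adam Rate

**Theorem 4.2.** *There is $c=c(A,\beta_1,\beta_2)>0$ with the following property. Let $\lambda=0$, $T\ge2$, $\varepsilon\ge B^{-A}$ and $\nu\le c$. Suppose that*
$$T\ge\sqrt B,\qquad\text{or}\qquad \varepsilon\le c/B,\qquad\text{or}\qquad\varepsilon\ge1/(T\sqrt B).$$
*Then some one-dimensional Adam instance satisfying H3 and H4 has*
$$\mathrm{Err}\ge c\,\frac{\eta T}{\nu}\Big(\frac1{B\nu}+\frac1{n\varepsilon}\Big).$$

At fixed $B$, $\varepsilon$ and $\eta T$, taking smaller steps therefore removes the error for SGD but need not remove it for Adam.

### 4.3 Reversing the Policy Gradient

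**Theorem 4.3.** *There is $c=c(A,\beta_1,\beta_2)>0$ with the following property. Let $\lambda=0$, $\nu\le c$ and $B^{-A}\le\varepsilon\le c/n$. Then some two-dimensional Adam instance with scalar $\theta$, satisfying H3 and H4, has*
$$\nabla F(0)\ge c\,\eta T\sqrt B,\qquad \nabla\tilde F(0,0)\le-\frac{c\,\eta T\sqrt B}{n\varepsilon}.$$

Both the loss and the metric in this example are linear. The failure comes from the first step, where the gradients of discrete examples can cancel exactly. Adam's derivative is then $1/\varepsilon$, although removing an example changes the normalized update by only a bounded amount.

## 5 Conclusion

We determined the worst-case error of DPG with SGD under three sets of assumptions, up to one logarithmic factor. We also proved a bound for Adam and showed that both of its terms are needed. We have not determined whether the logarithm can be removed. Our matching Adam bounds also leave out $T=1$, and short runs with $T<\sqrt B$ and $c/B<\varepsilon<1/(T\sqrt B)$.

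## Implications

Adam's stabilizer affects whether metagradient rewards are valid, as well as how the target model trains. The relevant worst-case comparison is between $\varepsilon$ and the size of one example's gradient divided by $n$. Our results concern the mean vanilla policy gradient and do not cover the additional normalization in GRPO.

## A Proofs

### A.1 Assumptions

Examples lie in a standard Borel space. The densities $\pi_\theta(x)$ are positive and $C^1$ in $\theta$. All bounds below are uniform in $\theta,\theta_0,\phi$ and $x$.

**H1.** We have $\|s_\theta(x)\|\le G$. The loss is $C^2$ in $\phi$, with $\|\nabla\ell\|\le K$ and $\|\nabla^2\ell\|\le L$. The metric $\Phi$ is $C^1$ and $L_1$-Lipschitz.

**H2.** The functions $F$ and $\tilde F(\cdot,\theta_0)$ have $M$-Lipschitz gradients.

**H3.** $\operatorname{Cov}_{x\sim\pi_\theta}(\nabla\ell(\phi,x))\succeq\sigma^2I$ for some $\sigma>0$.

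**H4.** The Hessian $\nabla^2\ell$ is $\rho$-Lipschitz in $\phi$, and $\nabla\Phi$ is $L_2$-Lipschitz.

H1 collects bounds from assumptions A1, A5 and A8 of Thrush et al., together with the differentiability needed to define metagradients. H2 is the conclusion of their Lemma 1, and we treat $M$ as a constant, as they do. H3 is their A7. Taking traces in H3 gives $d\le K^2/\sigma^2$, so under H3 we absorb factors of $d$ into constants.

For a function $f$, write $\operatorname{lip}f(w)=\limsup_{w'\to w}\|f(w')-f(w)\|/\|w'-w\|$.

### A.2 Lemma 1

For a given example $x$, let $\psi(w)$ be the final metric when $x$ has weight $w$ and all other examples have weight one. Put $R=\psi(1)-\psi(0)-\psi'(1)$.

**Lemma 1** (after Wu et al., 2026). *For both optimizers,*
$$\nabla F(\theta_0)-\nabla\tilde F(\theta_0,\theta_0)=\sum_{k,i}\mathbb E[R_{k,i}\,s_{\theta_0}(x_{k,i})].$$
*If $\psi'$ is Lipschitz, then $|R|\le\int_0^1\operatorname{lip}\psi'(w)\,dw$.*

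*Proof.* H1 permits differentiation under the expectations. This gives $\nabla F=\sum\mathbb E[\psi(1)s]$ and $\nabla\tilde F=\sum\mathbb E[\psi'(1)s]$. The value $\psi(0)$ is independent of the example, and scores have mean zero, so $\mathbb E[\psi(0)s]=0$. The last claim follows from $R=\int_0^1(\psi'(w)-\psi'(1))\,dw$. ∎

### A.3 Lemma 2

We use the following consequence of Zaitsev (2002, Theorem 3 and Section 3). Let $X_1,\dots,X_n$ be independent centered vectors in $\mathbb R^d$, with $\|X_j\|\le\tau$ and $\operatorname{Cov}X_j\succeq\gamma I$, where $\gamma>0$. They can be coupled with independent centered Gaussian vectors $Z_j$ of the same covariances so that
$$\mathbb E\max_{k\le n}\Big\|\sum_{j\le k}(X_j-Z_j)\Big\|\le C(d,\tau,\gamma)\log(2n).\tag{2}$$

**Lemma 2.** *Consider SGD, and let $\|\theta-\theta_0\|=r\le1/G$.*

(i) *We have $|F(\theta)-\tilde F(\theta,\theta_0)|\le C\Gamma\sqrt{\kappa r}$.*

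(ii) *Assume H3, $\eta T\le A$ and $r\le r_0:=\min\{1/G,\sigma^2/(4GK^2)\}$. Then*
$$|F(\theta)-\tilde F(\theta,\theta_0)|\le C\big(h\log(2n)+r\sqrt\kappa\big).$$

*Proof.* Let $w=\pi_\theta/\pi_{\theta_0}$, so that $|w-1|\le2Gr$. Write $\phi_t$ for the unweighted run on $\pi_\theta$ and $\tilde\phi_t$ for the weighted run on $\pi_{\theta_0}$. Since $\Phi$ is Lipschitz, it suffices to bound $\mathbb E\|\phi_T-\tilde\phi_T\|$ under some coupling.

(i) Couple each pair of examples, independently of the other pairs, so that they differ with probability at most $Gr$. Let $g_t(\cdot)$ and $\tilde g_t(\cdot)$ be the two batch gradient maps. Define
$$\Delta_t=\phi_t-\tilde\phi_t,\qquad V=g_t(\phi_{t-1})-g_t(\tilde\phi_{t-1}),\qquad \zeta=g_t(\tilde\phi_{t-1})-\tilde g_t(\tilde\phi_{t-1}).$$
Given the past, $\zeta$ is an average of $B$ independent centered vectors with second moments at most $16K^2Gr$. With expectations conditional on the past, it follows that
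$$\mathbb E\|\Delta_t\|^2\le\|\Delta_{t-1}\|^2-2\eta\,\mathbb E\langle\Delta_{t-1},V\rangle+2\eta^2\mathbb E\|V\|^2+C\eta^2r/B.$$
The first three terms sum to at most $e^{2\eta L}\|\Delta_{t-1}\|^2$. If $\ell$ is convex and $\eta L\le1$, they sum to at most $\|\Delta_{t-1}\|^2$, because $\langle\Delta_{t-1},V\rangle\ge\|V\|^2/L$. Iterating gives $\mathbb E\|\Delta_T\|^2\le C\Gamma^2\kappa r$.

(ii) Let $f(\phi)=\mathbb E_{\pi_\theta}\nabla\ell(\phi,x)$. Both runs have the form
$$\phi_t=\phi_0-\eta\sum_{k<t}f(\phi_k)-\Xi_t,\qquad \Xi_t=h\sum_{k\le t}\sum_i\zeta(\phi_{k-1},x_{k,i}).$$
Here $\zeta=\nabla\ell-f$ for the first run and $\zeta=w\nabla\ell-f$ for the second. In each case $\zeta$ is centered under the sampling law, bounded, and Lipschitz in $\phi$.

For any two sequences driven in this way by $\Xi$ and $\Xi'$, the discrete Gronwall inequality gives
$$\max_t\|\phi_t-\phi'_t\|_{L^p}\le e^{AL}\max_t\|\Xi_t-\Xi'_t\|_{L^p},\qquad p=1,2.\tag{3}$$
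Let $\bar\phi_t$ be the deterministic sequence driven by zero. Each $\Xi_t$ is a martingale with $L^2$ norm at most $C\sqrt\kappa$. By (3), both runs stay within $C\sqrt\kappa$ of $\bar\phi_t$ in $L^2$. Replacing $\phi_{k-1}$ by $\bar\phi_{k-1}$ in $\Xi_t$ therefore changes it by a martingale of $L^2$ norm at most $Ch\sqrt n\sqrt\kappa=C\kappa$.

After this replacement, the summands in each run are independent. The covariances of corresponding summands differ by $\mathbb E_{\pi_\theta}[(w-1)\nabla\ell\nabla\ell^\top]$, whose norm is at most $2GK^2r$. Hence all the covariances are at least $\sigma^2I/2$, and corresponding square roots differ by at most $Cr$.

Apply (2) to each run. Couple the two Gaussian sequences by applying their covariance square roots to common standard Gaussian vectors. Their partial sums then differ by at most $Cr\sqrt n$ in $L^2$. Gluing these couplings gives
$$\max_t\mathbb E\|\Xi_t-\tilde\Xi_t\|\le C\big(\kappa+h\log(2n)+r\sqrt\kappa\big).$$
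Now use (3) and $\kappa\le Ah$. ∎

### A.4 Lemma 3

Let $u_t(z_1,\dots,z_t)$ be one coordinate of Adam's normalized update, as a function of that coordinate's gradient history. Use the variables $y_k=\sqrt{b_{t,k}}\,z_k$, and put $N(y)=\sqrt{\|y\|^2+\varepsilon_{\rm root}}+\varepsilon_0$.

**Lemma 3.** *The function $u_t$ is $C^1$. Uniformly in $t$ and in both stabilizers,*
$$|u_t|\le C,\qquad\|\nabla_yu_t\|\le \frac C{N},\qquad \operatorname{lip}\nabla_yu_t\le \frac C{N^2},\qquad\|\nabla_y^3u_t\|\le \frac C{\|y\|^3}\quad(y\ne0).$$

*Proof.* Both $a_{t,\cdot}$ and $b_{t,\cdot}$ sum to one, and
$$(1-\beta_2)\beta_2^{t-k}\le b_{t,k}\le\beta_2^{t-k},\qquad a_{t,k}\le b_{t,k}/(1-\beta_2).\tag{4}$$
Thus $u_t=\langle\alpha,y\rangle/N(y)$, where $\|\alpha\|^2=\sum_ka_{t,k}^2/b_{t,k}\le1/(1-\beta_2)$. For $y\ne0$ we have $N\ge\|y\|$ and $\|\nabla^jN\|\le C\|y\|^{1-j}$ for $j=1,2,3$. The quotient rule gives the bounds there. At zero, $\nabla_yu_t$ extends continuously with value $\alpha/\varepsilon$, so the first three bounds extend as well. ∎

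### A.5 Lemma 4

In the next two lemmas, one example in batch $k$ has a fixed weight $w\in[0,1]$, and all other weights equal one. For this Adam run, define
$$Y_t=\max_{j\le d}\frac1{N_{t,j}}\in\Big[\frac1{K+1},\frac1\varepsilon\Big],\qquad W=\exp\Big(C_0\eta\sum_{t=1}^TY_t\Big),\qquad\beta=\sqrt{\beta_2},$$
where $C_0\ge1$ is a sufficiently large constant.

**Lemma 4.** *Under H4,*
$$|\psi'(w)|\le\frac{C\eta}{B\varepsilon}W,\qquad \operatorname{lip}\psi'(w)\le\frac{C\eta}{B^2}W^4Q,\qquad\text{where } Q=\sum_{t=k}^T\beta^{t-k}Y_t^2.$$

*Proof.* Dots denote derivatives in $w$. Set $p_t=\max_{l\le t}\|\dot\phi_l\|$ and $P_t=\max_{l\le t}\operatorname{lip}\dot\phi_l$. Both vanish for $t<k$. The vector $\dot g_k$ is constant in $w$ and has norm at most $K/B$. For $t>k$,
$$\|\dot g_t\|\le Lp_{t-1},\qquad\operatorname{lip}\dot g_t\le LP_{t-1}+\rho p_{t-1}^2.$$
Consequently, for $t\ge k$,
$$e_t:=\sum_{l\le t}\beta^{t-l}\|\dot g_l\|\le C(\beta^{t-k}/B+p_{t-1}).$$

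Let $U_t\in\mathbb R^d$ be the normalized update. Apply Lemma 3 to each coordinate and use $\sqrt{b_{t,l}}\le\beta^{t-l}$. This gives
$$\|\dot U_t\|\le CY_te_t,\qquad\operatorname{lip}\dot U_t\le CY_t\sum_{l\le t}\beta^{t-l}\operatorname{lip}\dot g_l+CY_t^2e_t^2.$$
Weight decay is a contraction, and $Y_t\le CY_t^2$. Hence
$$p_t\le(1+C_0\eta Y_t)p_{t-1}+C\eta Y_t\beta^{t-k}/B,$$
$$P_t\le(1+C_0\eta Y_t)P_{t-1}+C\eta Y_t^2\big(\beta^{t-k}/B^2+p_{t-1}^2\big).$$

The first recursion gives $p_T\le CW(\eta/B)\sum_{t\ge k}\beta^{t-k}Y_t$, which proves the bound on $\psi'$. By Cauchy–Schwarz, it also gives $p_T^2\le CW^2\eta^2Q/B^2$. The second recursion then yields
$$P_T\le\frac{C\eta}{B^2}WQ\Big(1+W^2\eta^2\sum_tY_t^2\Big).$$
Finally, $\eta^2\sum_tY_t^2\le(\eta\sum_tY_t)^2\le2W$ and $\eta\le C\eta Y_1\le CW$. Substitute these estimates into $\operatorname{lip}\psi'\le L_2p_T^2+L_1P_T$. ∎

### A.6 Lemma 5

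Let $\mathcal F_t$ be generated by the first $t$ batches, and put $q=\lceil8A\rceil$.

**Lemma 5.** *Assume H3 and $\varepsilon\ge B^{-A}$.*

(i) *For $t\ge q$, we have $\mathbb E[Y_t^4\mid\mathcal F_{t-q}]\le C\nu^{-4}$.*

(ii) *For $t<q$, we have $Y_t\le CY_1$. Moreover, $\mathbb E\min(Y_1,B)^2\le C/(\varepsilon\nu)$.*

(iii) *If $\eta\le A\varepsilon$ and $\eta T\le A\nu$, then $\mathbb E[W^8\mid\mathcal F_1]\le C$.*

*Proof.* Given $\mathcal F_{t-1}$, at least $B-1$ summands of $Bg_{t,j}$ are i.i.d., bounded by $K$, and of variance at least $\sigma^2$. Condition also on the remaining summand. By the Berry–Esseen theorem, the distribution function of their standardized sum is uniformly within $C/\sqrt B$ of the normal one. Therefore
$$\mathbb P(|g_{t,j}|\le r\mid\mathcal F_{t-1})\le C\sqrt B\,(r+1/B).\tag{5}$$

The inequality $Y_t\le CY_1$ for $t<q$ follows from (4). If $\varepsilon\ge B^{-1/2}$, the moment bounds in (i) and (ii) follow from $Y_t\le1/\varepsilon\le2/\nu$. To prove them, we may therefore assume $\nu\le2B^{-1/2}$.

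(i) By (4), the event $Y_t\ge y$ forces some coordinate to have magnitude at most $C/y$ in each of the last $q$ gradients. Apply (5) successively and take a union bound over coordinates:
$$\mathbb P(Y_t\ge y\mid\mathcal F_{t-q})\le C(\sqrt B/y)^q,\qquad0<y\le B.$$
Since $q\ge8A$,
$$\mathbb E[Y_t^4\mid\mathcal F_{t-q}]\le B^2+C\int_{\sqrt B}^By^3(\sqrt B/y)^q\,dy+C\varepsilon^{-4}B^{-q/2}\le CB^2.$$

(ii) For $y\le B$, (5) gives $\mathbb P(Y_1\ge y)\le C\sqrt B/y$. Integrating against $2y\,dy$ up to $\min(B,1/\varepsilon)$ gives at most $C\sqrt B/\varepsilon$.

(iii) We have $\eta Y_t\le A$, so the first $q$ steps contribute a bounded factor to $W^8$. For $t>q$, the same bound and (i) give
$$\mathbb E[e^{8qC_0\eta Y_t}\mid\mathcal F_{t-q}]\le1+C\eta\,\mathbb E[Y_t\mid\mathcal F_{t-q}]\le1+C\eta/\nu.$$
Split these steps into residue classes modulo $q$. By successive conditioning, the product of the exponentials in any one class has expectation at most $e^{C\eta T/\nu}\le C$, given $\mathcal F_1$. Hölder's inequality across the $q$ classes completes the proof. ∎

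### A.7 Theorem 3.1

*Proof.* The function $F-\tilde F(\cdot,\theta_0)$ vanishes at $\theta_0$. Under H2, Taylor's theorem gives
$$\|\nabla F(\theta_0)-\nabla\tilde F(\theta_0,\theta_0)\|\le\frac1r\sup_{\|\theta-\theta_0\|=r}|F(\theta)-\tilde F(\theta,\theta_0)|+Mr.$$

(a) Use Lemma 2(ii) with $r=r_0\sqrt{h\log(2n)/A}$. This radius is at most $r_0$ because $h\le A/n$. Since $\kappa\le Ah$, the claim follows.

(b) Use Lemma 2(i) with $r=\min(\kappa^{1/3},1/G)$.

(c) Vary the weight of one example in batch $k$. Then $\dot\phi_k$ is constant in $w$, with norm at most $Kh$. For $t>k$ we have $\dot\phi_t=(I-\eta H_t)\dot\phi_{t-1}$, where $H_t$ is the batch Hessian.

Let $\chi=1$ in the convex case with $\eta L\le1$, and let $\chi=1+\eta L$ otherwise. Then
$$\|\dot\phi_t\|\le\chi\|\dot\phi_{t-1}\|,\qquad\operatorname{lip}\dot\phi_t\le\chi\operatorname{lip}\dot\phi_{t-1}+\eta\rho\|\dot\phi_{t-1}\|^2.$$
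Hence $\operatorname{lip}\psi'\le\Gamma^2(L_2+L_1\rho\eta T)K^2h^2$. Summing over the $n$ examples in Lemma 1 proves the first claim.

Under the additional hypothesis, the last term of the recursion can be replaced by
$$A\eta\,\dot\phi_{t-1}^\top H_t\dot\phi_{t-1}\le A\big(\|\dot\phi_{t-1}\|^2-\|\dot\phi_t\|^2\big).$$
The inequality holds because $0\preceq\eta H_t\preceq I$. These terms telescope, so $\operatorname{lip}\psi'\le(L_2+L_1A)K^2h^2$ for every $T$. ∎

### A.8 Theorem 3.2

*Proof.* Part (a) follows from Lemmas 1 and 4 and the bound $Y_t\le1/\varepsilon$.

For (b), Lemma 5 and Cauchy–Schwarz give $\mathbb E[W^4Y_t^2]\le C\nu^{-2}$ for $t\ge q$, uniformly in $w$. By Lemmas 1 and 4, each example in a batch $k\ge q$ satisfies
$$\mathbb E|R|\le C\eta/(B^2\nu^2).$$

Now take an example in a batch $k<q$. Define the event
$$\mathcal E=\{Y_1>B\text{ for some }w\in[0,1]\}\in\mathcal F_1.$$
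For $t<q$, parts (ii) and (iii) of Lemma 5 give $\mathbb E[W^4Y_t^2\mathbf 1_{\mathcal E^c}]\le C/(\varepsilon\nu)$. Since $\varepsilon\le\nu$, the same bound holds for $t\ge q$. Thus
$$\mathbb E[|R|\mathbf 1_{\mathcal E^c}]\le C\eta/(B^2\varepsilon\nu).$$

The event $\mathcal E$ is empty if $\varepsilon\ge1/B$. Otherwise, it implies that some coordinate of the unweighted $g_1$ has magnitude at most $(K+1)/B$. By (5), $\mathbb P(\mathcal E)\le CB^{-1/2}\le C/(B\nu)$. On this event we use $|R|\le|\psi'(1)|+\int_0^1|\psi'|$. The first bound of Lemma 4 and Lemma 5(iii) give
$$\mathbb E[|R|\mathbf 1_{\mathcal E}]\le\frac{C\eta}{B\varepsilon}\mathbb P(\mathcal E)\le\frac{C\eta}{B^2\varepsilon\nu}.$$

There are at most $qB$ examples in these early batches. Lemma 1 now gives
$$\mathrm{Err}\le\frac{C\eta T}{B\nu^2}+\frac{C\eta}{B\varepsilon\nu},$$
which is (1). ∎

### A.9 Theorem 4.1

*Proof.* The hypotheses imply $h\le1$, $\kappa\le1$, $n\sqrt h\ge1$ and $n\kappa^{2/3}\ge1$. In each example $\phi_0=0$ and $\theta$ is scalar.

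(a) Let $x$ be Bernoulli with mean $p(\theta)=\frac12+\frac{\sin\theta}{4n\sqrt h}\in[\frac14,\frac34]$. Take $\ell=-x\phi$ and $\Phi(\phi)=h\sin(2\pi\phi/h)$. Then H1 and H3 hold. Unweighted training ends in $h\mathbb Z$, so $F\equiv0$. On the other hand,
$$\tilde F(\theta,\theta_0)=h\,\mathbb E\sin\big(2\pi S\,p(\theta)/p(\theta_0)\big),\qquad S\sim\mathrm{Bin}(n,p(\theta_0)).$$
Its second derivative is bounded by $4\pi^2+2\pi$, so H2 holds. Its first derivative at $\theta=\theta_0=0$ is $\pi\sqrt h/2$.

(b) Let $x=(y,j)\in\{\pm1\}\times\{1,\dots,m\}$ have probability $(1+y\alpha)/(2m)$, where $\alpha=\frac13\sin\theta$. Give $\phi$ one coordinate for each $x$, and take $\ell(\phi,x)=-\phi_x$. Importance weights lie in $[\frac12,2]$, so every coordinate of $\phi_T$ is zero or at least $h/2$.

Put $r=\kappa^{1/3}$ and $f(z)=r^2\sin(z/r)$. Then
$$|f(z)-f(z')|\le\min(2r^2,r|z-z'|)\le h\sqrt{2n|z-z'|}.$$
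On the set of vectors with no coordinate in $(h/8,3h/8)$, define
$$Z(\phi)=\frac1n\sum_{(y,j):\ \phi_{(y,j)}\ge3h/8}y.$$
On this set $n|Z(\phi)-Z(\phi')|\le16\|\phi-\phi'\|^2/h^2$, so $f\circ Z$ is $6$-Lipschitz. Extend it to the whole space with the same Lipschitz constant, clip it to $[-1,1]$, and mollify at radius $h/16$. The resulting $\Phi$ is smooth and equals $f\circ Z$ at every reachable $\phi_T$.

The value $Z(\phi_T)$ does not depend on the importance weights, so $\tilde F(\cdot,\theta_0)$ is constant. The function $F$ is a polynomial in $\alpha$ of degree at most $n$. Repeated examples occur with probability at most $n^2/m$. As $m\to\infty$, this polynomial and its derivatives therefore converge on $|\alpha|\le\frac13$ to
$$P(\alpha)=r^2\operatorname{Im}(\cos\omega+\mathrm i\alpha\sin\omega)^n,\qquad\omega=1/(nr),$$
and its derivatives. We have $|P'|,|P''|\le1$, so H2 holds with $M=1$ for large $m$. Since $n\omega^2\le1$,
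$$P'(0)=r^2n\sin\omega\cos^{n-1}\omega\ge5r/12.$$
Thus $\nabla F(0)\ge r/8$ for large $m$.

(c) Let $p=\frac12+\frac14\sin\theta$. Let $x=\pm1$ with probability $p/2$ each, and let $x=0$ otherwise. Take $\ell=x\phi$ and $\Phi=\cos$. Then
$$F(\theta)=(1-p+p\cos h)^n,\qquad\tilde F(\theta,0)=\big(\tfrac12+\tfrac12\cos(2hp)\big)^n.$$
Their derivatives at zero differ by
$$\frac n4(h\sin h-1+\cos h)\Big(\frac{1+\cos h}2\Big)^{n-1}\ge\frac n4\cdot\frac{h^2}3\cdot\frac34=\frac\kappa{16}.\qquad∎$$

### A.10 Theorem 4.2

*Proof.* We use two instances from one family. Under $\pi_0$, let $\xi$ equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. For a centered function $s$ with $|s|\le1$ and a shift $\mu\in[0,1]$, set
$$\pi_\theta(\xi)\propto\pi_0(\xi)e^{s(\xi)\sin\theta},\qquad\ell(\phi,\xi)=(\mu+\xi)\phi,\qquad\Phi(\phi)=-\phi,\qquad\phi_0=0.$$
H1, H3 and H4 hold with absolute constants. We work at $\theta_0=0$, where the score is $s$.

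The final metric is $\eta\sum_tu_t(g)$. The gradients $g_k=\mu+S_k/B$ are independent, with $S_k+B\sim\mathrm{Bin}(2B,\frac12)$. We use the standard binomial estimates
$$\mathbb P(S_k=0)\ge\tfrac12B^{-1/2},\qquad\mathbb P(S_k=j)\le B^{-1/2}e^{-j^2/(2B)}.$$

Let $\xi_k$ be the first example in batch $k$, and put $X_k=\mu+\xi_k$. Define
$$r_{t,k}=u_t(g)-u_t(g-X_k\mathbf e_k/B)-(X_k/B)\,\partial_ku_t(g).$$
By Lemma 1, $\nabla F-\nabla\tilde F=\eta\sum_tJ_t$, where $J_t=B\sum_{k\le t}\mathbb E[r_{t,k}s(\xi_k)]$. Lemma 3 gives
$$|r_{t,k}|\le C\min\Big\{\frac1{B\varepsilon},\frac{b_{t,k}}{B^2N_t^2}\Big\}.\tag{6}$$
To check the second bound, let $\delta\le2\sqrt{b_{t,k}}/B$ be the length of the displacement in $y$ coordinates. If $\delta\le N_t/2$, apply Taylor's theorem. Otherwise, $|r_{t,k}|\le C(1+\delta/N_t)\le C\delta^2/N_t^2$.

**Instance I: cancellation in the first batch.** Take $\mu=0$ and $s(\xi)=\xi$. The score formula and symmetry in each $g_k$ give
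$$\nabla F=\eta B\sum_t\sum_{k\le t}a_{t,k}\,\mathbb E[g_k^2/N_t]\asymp\eta T/\nu.\tag{7}$$
For the upper bound, use (4) and $\mathbb E[v_t/N_t]\le\min\{B^{-1/2},1/(B\varepsilon)\}$. For the lower bound, use $a_{t,t}\ge1-\beta_1$ and
$$\mathbb E[g_t^2/N_t]\ge(\mathbb E|g_t|)^2/\mathbb EN_t\ge c/(B\nu).$$

The function $u_1$ is increasing, with $|u_1|\le1$ and $u_1'(0)=1/\varepsilon$. Also, $\mathbb P(\xi_1\ne0,S_1=0)\ge c/\sqrt B$. Therefore
$$-J_1=\mathbb E[\xi_1^2u_1'(g_1)]-B\,\mathbb E[g_1u_1(g_1)]\ge\frac c{\sqrt B\varepsilon}-\sqrt B.$$

For $2\le t<q$, we have $N_t\ge c\|(S_1,S_2)\|/B$, and each value of $(S_1,S_2)$ has probability at most $1/B$. Use the first bound of (6) at the origin and the second elsewhere. This gives $|J_t|\le C(1/(B\varepsilon)+\log B)$. For $t\ge q$, (6) and Lemma 5(i) give $|J_t|\le C$. Hence
$$\nabla\tilde F-\nabla F\ge\eta\Big[\frac c{\sqrt B\varepsilon}-C\Big(\sqrt B+\frac1{B\varepsilon}+T\Big)\Big].$$
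It follows that there is $c_0\in(0,1)$ such that, for all large $B$,
$$B\varepsilon\le c_0\ \text{ and }\ T\le c_0\nu/\varepsilon\quad\Longrightarrow\quad\nabla\tilde F-\nabla F\ge\frac{c\eta}{\sqrt B\varepsilon}.\tag{8}$$
In this range, the last expression has the same order as the right side of (1).

**Instance II: changing the gradient variance.** Suppose $T\ge\max\{2,c_0\nu/(2\varepsilon)\}$. Take $s(\xi)=\xi^2-\frac12$, so that $\mathbb E[X_k^2s(\xi_k)]=\frac14$. For a constant $\Lambda\ge8$ to be chosen, pick
$$\mu\in(\mathbb Z+\tfrac12)/B,\qquad\Lambda\nu\le\mu\le2\Lambda\nu.$$
We have $\mu\le1$ once $\nu$ is small enough. Until $\Lambda$ is fixed, the constants below do not depend on it.

We first compute the leading term. Let $f(v)=1/(\sqrt{v+\varepsilon_{\rm root}}+\varepsilon_0)$. Evaluating its derivatives at $\mu^2$,
$$\sum_k\partial_k^2u_t(\mu\mathbf 1)=\mu\Big[4f'\sum_ka_{t,k}b_{t,k}+4\mu^2f''\sum_kb_{t,k}^2+2f'\Big].$$
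Direct differentiation gives $f'<0$ and $4\mu^2f''\le6|f'|$. Since $\mu\ge\varepsilon$, it also gives $\mu|f'|\ge1/(16\mu^2)$.

Both $a_{t,k}/b_{t,k}$ and $b_{t,k}$ are nondecreasing in $k$. Chebyshev's sum inequality, with weights $b_{t,k}$, yields $\sum_ka_{t,k}b_{t,k}\ge\sum_kb_{t,k}^2$. For $t\ge2$ we also have $\sum_kb_{t,k}^2\le b_{t,t}\le1/(1+\beta_2)$. Thus
$$-\sum_k\partial_k^2u_t(\mu\mathbf 1)\ge2\mu|f'|\Big(1-\sum_kb_{t,k}^2\Big)\ge c\mu^{-2}\mathbf 1_{t\ge2}.\tag{9}$$

Next we claim that
$$\mathbb E\Big|r_{t,k}+\frac{X_k^2}{2B^2}\partial_k^2u_t(\mu\mathbf 1)\Big|\le\frac{Cb_{t,k}}{B^2\Lambda^3}\Big(\frac1{\nu^2}+\frac{\mathbf 1_{t<q}}{\varepsilon\nu}\Big).\tag{10}$$
Put $D_t^2=\sum_kb_{t,k}(g_k-\mu)^2$. Jensen's inequality gives $\mathbb ED_t^6\le CB^{-3}$.

On $\{D_t\le\mu/4\}$, the segment defining $r_{t,k}$ stays within $\mu/2$ of $\mu\mathbf 1$ in $y$ coordinates. By the third-derivative bound in Lemma 3, the integrand in (10) is at most $Cb_{t,k}(D_t+1/B)/(B^2\mu^3)$. Its expectation satisfies the claimed bound.

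The event $\{D_t>\mu/4\}$ has probability at most $C\Lambda^{-6}$. On it, (6) bounds the integrand by $Cb_{t,k}B^{-2}(N_t^{-2}+\mu^{-2})$. For $t\ge q$, Cauchy–Schwarz and Lemma 5(i) suffice.

For $t<q$, use $N_t\ge c(\varepsilon+|g_1|)$. Where $|g_1|>\mu/2$, we have $N_t^{-2}\le C\mu^{-2}$, which again suffices. The remaining part satisfies
$$\mathbb E\big[N_t^{-2}\mathbf 1_{|g_1|\le\mu/2}\big]\le\frac{Ce^{-B\mu^2/8}}{\sqrt B}\sum_{z\in(\mathbb Z+1/2)/B}\frac1{(\varepsilon+|z|)^2}\le\frac{C\sqrt B\,e^{-B\mu^2/8}}\varepsilon\le\frac C{\Lambda^3\varepsilon\nu}.$$
Here convexity bounds the sum by $2B/\varepsilon$. The last step uses $e^{-x^2/8}\le Cx^{-3}$ and $B\nu^2\ge1$. This proves (10).

Summing (9) and (10), we obtain
$$\nabla F-\nabla\tilde F\ge\frac\eta B\Big[\frac{cT}{\Lambda^2\nu^2}-\frac C{\Lambda^3}\Big(\frac T{\nu^2}+\frac1{\varepsilon\nu}\Big)\Big].$$
Our assumption on $T$ gives $1/(\varepsilon\nu)\le2T/(c_0\nu^2)$. A large fixed $\Lambda$ therefore yields $\mathrm{Err}\ge c\eta T/(B\nu^2)$. In this range, that has the same order as the right side of (1).

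**Combining the instances.** If $B\varepsilon\le c_0$, either (8) or Instance II applies. If $B\varepsilon>c_0$ and $T\ge\sqrt B$, then $c_0\nu/(2\varepsilon)\le(1+\sqrt B)/2\le T$, so Instance II applies. It also applies when $T\varepsilon\ge B^{-1/2}$, because then $\nu\le2T\varepsilon$. ∎

### A.11 Theorem 4.3

*Proof.* Use Instance I with $A+1$ in place of $A$. For large $B$ and $B^{-A-1}\le\varepsilon\le c_0/n$, equations (7) and (8) and Theorem 3.2(b) give constants $0<c_1\le C_1$ such that
$$c_1\le\frac{\nabla F}{\eta T\sqrt B}\le C_1,\qquad c_1\le\frac{\sqrt B\,\varepsilon\,\nabla\tilde F}{\eta}\le C_1.$$
The step-size conditions of Theorem 3.2(b) impose no restriction here, since both gradients are proportional to $\eta$.

Now let each example consist of two independent draws $\xi,\xi'$ from this generator. Set
$$\ell=\xi\phi^{(1)}+\Lambda\xi'\phi^{(2)},\qquad\Phi=-\phi^{(1)}+\alpha\phi^{(2)},\qquad\alpha=\frac{c_1}{2C_1},\qquad\Lambda=\frac{2C_1}{\alpha c_1}.$$
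In the second coordinate, Adam behaves as in Instance I with stabilizer $\varepsilon/\Lambda$. This stabilizer is at least $B^{-A-1}$ once $B\ge\Lambda$.

The coordinates are independent and their scores are centered, so the cross terms in both policy gradients vanish. Therefore
$$\nabla F\ge(c_1-\alpha C_1)\eta T\sqrt B=\frac{c_1}2\eta T\sqrt B,$$
$$\nabla\tilde F\le(C_1-\alpha c_1\Lambda)\frac\eta{\sqrt B\varepsilon}=-C_1\frac{\eta T\sqrt B}{n\varepsilon}.\qquad∎$$
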